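# A convolution theorem for the matching noise of imputation techniques in high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the smallest matching noise attainable in a setting where the regression function cannot be estimated consistently. The regression is linear, and the number of matching variables is a fraction $\kappa\in(0,1)$ of the number of donors. The matching variables are a linear transform of i.i.d. sub-Gaussian variables with a bounded density. The error distribution $F$ has mean zero, finite fourth moment and finite entropy.

For all but countably many $\kappa$, the minimax Kolmogorov matching noise converges to the distance from $F$ to the distributions with a normal convolution factor of variance $v_*$. Here $v_*$ solves an explicit one-dimensional problem. The lower bound covers every procedure, even if $F$ is known. It is attained by a stochastic regression imputation that knows neither $F$ nor the covariate distribution, but is not computationally efficient. For normal covariates the same holds in total variation. Noise-free imputation is thus possible for normal errors exactly when $\kappa\le1/2$, for no $F$ when $\kappa>1/2$, and for no $\kappa$ when $F$ is Laplace, logistic or uniform.

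*Key words:* statistical matching, matching noise, stochastic imputation, convolution theorem, adaptive estimation.

## 1 Introduction

Let $X$ be a vector of $p$ matching variables and $Z$ a real response, with
$$Z=\theta^\top X+\epsilon,\tag{1}$$
where $\epsilon$ is independent of $X$ and has distribution $F$. A donor file $B$ holds $n$ i.i.d. complete records $(X_i,Z_i)$. An independent recipient file holds only values of $X$. An imputation procedure is any rule, possibly randomized, that turns $B$ and a recipient's $X$ into an imputed value $\widetilde Z$. It may also use the other recipients, who then count as part of the randomization. Its matching noise [13] is
$$\mathcal N_n(\theta)=E\,d\big(\mathcal L(\widetilde Z\mid X),\,\mathcal L(Z\mid X)\big),\tag{2}$$
where the donor file is integrated out in $\mathcal L(\widetilde Z\mid X)$. The distance $d$ is either the Kolmogorov distance $d_K$ or total variation $d_{TV}$. With $d_K$, (2) is the criterion simulated by Conti, Marella and Scanu [5]. With $d_{TV}$, it is the distance between the laws of $(X,\widetilde Z)$ and $(X,Z)$. A procedure is called *noise-free* if $\sup_\theta\mathcal N_n(\theta)\to0$.

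In [5] it is shown that a consistent regression estimate plus a random residual has vanishing matching noise. It is also observed there that distance hot deck imputes regression and residual together, and its noise vanishes too [12]. So a consistent estimate of the regression function is not always needed. This raises a question: when no consistent estimate exists, how small can the noise be, and can it still vanish?

We answer this question when $p/n\to\kappa\in(0,1)$, under the following assumptions.

**(A1)** $F$ has mean zero, variance $\sigma^2$, a finite fourth moment, and a density $f$ with finite differential entropy $h(F)$.

**(A2)** $X=\Sigma^{1/2}U$, with $\Sigma$ positive definite. The coordinates of $U$ are i.i.d. copies of a fixed variable with mean 0, variance 1 and a finite third absolute moment.

**(A3)** That variable is sub-Gaussian and has a bounded density.

Write $N_v$ for the centred normal law of variance $v$, and put
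$$D(v)=\inf_G d(F,\,G*N_v),\qquad \Lambda(v)=h(F*N_v)-h(F),\tag{3}$$
the infimum being over all distributions $G$. Consider the problem
$$\text{minimize}\quad \Lambda(v)-\frac\kappa2\log v\quad\text{over }v>0.\tag{4}$$
For all but countably many $\kappa$ it has a single solution $v_*$. We call such $\kappa$ *regular*. The main result is that, under (A1)–(A3) and for regular $\kappa$,
$$\lim_{n\to\infty}\ \inf_{\text{procedures}}\ \sup_\theta\ \mathcal N_n(\theta)=D(v_*).\tag{5}$$
This is proved for $d_K$, and also for $d_{TV}$ when $X$ is normal. The lower bound needs only (A1) and (A2), and holds for both distances. The upper bound is attained without knowing $F$ or the law of $X$.

The reason for (5) is that every imputation inherits a normal error of variance $v_*$. That error cannot be removed. It can only be hidden inside $\epsilon$, which requires $F$ to have a normal factor.

The closest earlier work concerns estimation. Bean, Bickel, El Karoui and Yu [3] found the best convex M-estimator for normal designs and known log-concave errors. Their equation for its error is the stationarity condition of (4); see also [8]. Barbier et al. [2] proved a formula for the mutual information under an i.i.d. prior, which is the main external input here. El Karoui and Purdom [9] showed that resampling residuals fails in this regime, and proposed deconvolution as a remedy for the bootstrap. These results do not bound the noise of an arbitrary imputation. To our knowledge, (5) is new. So is the fact that the optimal estimation error $v_*$ is attainable with unknown $F$, a high-dimensional counterpart of the adaptivity in [4].

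Several ideas are borrowed. The form of the lower bound follows Hájek's convolution theorem [11] and the comparison of translation experiments [18]. Normality of random projections of a posterior goes back to [7]. Its use together with information increments comes from Reeves and Pfister [15]. That sampling can be easier than learning is the theme of [1].

Section 2 describes the procedures, Section 3 proves (5), and Section 4 compares procedures and error distributions.

## 2 Imputation procedures based on the regression function

All the procedures below have the form
$$\widetilde Z=\widehat\theta^{\,\top}X+\tilde\epsilon.\tag{6}$$

### 2.1 Least squares methods

Let $\widehat\theta$ be the least squares estimator. Taking $\tilde\epsilon=0$ gives deterministic imputation. Drawing $\tilde\epsilon$ at random from the residuals in $B$ gives the stochastic imputation of [5].

### 2.2 Selected Pitman estimator

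Split $B$ into $B_1,B_2,B_3$, where $B_2$ and $B_3$ have $n_2=\lceil n^{0.9}\rceil$ records each. For a density $g$ and $k\ge p$, let
$$\Pi_k^g(d\vartheta)\ \propto\ \prod_{i\le k}g(Z_i-\vartheta^\top X_i)\,d\vartheta\tag{7}$$
be the posterior under a flat prior. Its mean is the Pitman estimator for $g$.

Let $\mathcal G_n$ be the set of distributions on $n^{-0.55}\mathbb Z\cap[-n^{0.3},n^{0.3}]$ whose masses are multiples of $n^{-3}$. For each $G\in\mathcal G_n$, each $\Delta\in\{1,1/2,\dots,1/n\}$ and each $k$ with $p<k\le|B_1|$, build a candidate as follows.

1. Add independent $N_\Delta$ noise to the first $k$ responses of $B_1$.
2. Form (7) from these data, with $g$ the density of $G*N_\Delta$.
3. Average $m=\lceil\log n\rceil$ independent draws from it.

Let $\widehat\theta$ be the first candidate with the smallest sum of squared prediction errors on $B_2$. The logarithm of the number of candidates is $O(n^{0.85}\log n)=o(n_2)$.

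### 2.3 Deconvolved residual

Let $\theta^{LS}$ and $\widehat\sigma^2$ be the least squares estimator and the usual unbiased variance estimator from $B_1$. Put
$$\widehat v(\vartheta)=\Big(\frac1{n_2}\sum_{i\in B_3}(Z_i-\vartheta^\top X_i)^2-\widehat\sigma^2\Big)_+ .$$
Let $\widehat\phi$ be the empirical characteristic function of the values $Z_i-X_i^\top\theta^{LS}$, $i\in B_3$. With $T=(\log n)^{1/3}$, and in the manner of [6], define
$$\tilde f(z)=\frac1{2\pi}\int_{-T}^{T}e^{-itz}\Big(1-\frac{|t|}T\Big)e^{\widehat v(\theta^{LS})t^2/2}\,\widehat\phi(t)\,dt .$$
Let $\widehat F$ have density proportional to $\tilde f_+$ on $[-T,T]$, or $\widehat F=N_1$ if that function vanishes.

Write $\widehat v=\widehat v(\widehat\theta)$. Fix an enumeration of the finitely supported distributions with rational atoms and masses. Let $\widehat G$ be the first of them that minimizes $d(\widehat F,G*N_{\widehat v})$ to within $1/n$. Impute by (6) with $\tilde\epsilon\sim\widehat G$.

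The construction is equivariant. Replacing $(X_i,Z_i)$ by $(AX_i,Z_i+b^\top X_i)$, with $A$ nonsingular, replaces $\widehat\theta$ by $A^{-\top}(\widehat\theta+b)$ and leaves $\widehat F,\widehat v,\widehat G$ unchanged. Hence its matching noise depends on neither $\theta$ nor $\Sigma$.

## 3 Evaluation of the matching noise

We take $\Sigma=I$ in all proofs. This loses nothing, since the lower bound allows $\Sigma$ to be known and the procedure is equivariant.

Both distances are convex, translation invariant and nonincreasing under convolution, and $d\le d_{TV}$. It follows that $D$ is nondecreasing and continuous on $(0,\infty)$. Lindeberg's replacement method gives, for fixed $b\in\mathbb R^p$ and a constant $K$,
$$\big|Ee^{itb^\top X}-e^{-t^2\|b\|^2/2}\big|\le K|t|^3\sum_j|b_j|^3.\tag{8}$$

### 3.1 The variational problem

Let $J(v)$ be the Fisher information of $F*N_v$. The identity of de Bruijn and Stam's inequality [17] give
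$$\Lambda'(v)=J(v)/2,\qquad 1/J(v+t)\ge1/J(v)+t .$$
Entropy is upper semicontinuous under weak convergence with converging second moments, so $\Lambda(0+)=\Lambda(0)=0$. Thus $\Lambda$ is continuous, increasing, strictly concave and subadditive on $[0,\infty)$. Also $\Lambda(v)\ge\frac12\log(2\pi ev)-h(F)$.

For $\lambda\ge0$ and $\alpha>1$ define
$$\mathcal H(\lambda,\alpha)=\max_{v>0}\Big\{\tfrac12\log v-\tfrac12\lambda v-\alpha\Lambda(v)\Big\}.$$
The maximizers at $(0,1/\kappa)$ are the solutions of (4). We use three elementary facts.

**(V1)** When $(\lambda,\alpha)$ converges to a point of this range, maximizers stay in a compact subset of $(0,\infty)$, and their limit points are maximizers at that point. This remains true if $F$ is also replaced by $F*N_\Delta$ with $\Delta\to0$, since $\Lambda$ then changes uniformly by at most $\Lambda(\Delta)$.

**(V2)** If $\lambda$ or $\alpha$ increases, every new maximizer is at most every old one. So, with one parameter fixed, the maximizer is unique for all but countably many values of the other. When it is unique, we call $(\lambda,\alpha)$ regular and denote the maximizer by $w(\lambda,\alpha)$.

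**(V3)** $\mathcal H$ is convex. At a regular pair with $\lambda>0$, its partial derivatives are $-w/2$ and $-\Lambda(w)$.

### 3.2 An arbitrary imputation procedure

Give $\theta$ the prior $N(0,I/(\lambda p))$, $\lambda>0$, and let $\mathcal D_k$ denote the first $k$ donors. Let $\bar\theta$ and $\Gamma$ be the posterior mean and covariance given $\mathcal D_k$, and put
$$u=\theta-\bar\theta,\qquad M_k(\lambda)=E\|u\|^2,\qquad H_k(\lambda)=h(\theta\mid\mathcal D_k).$$

We use Theorem 1 of [2], in its mutual information form, specialized to a normal prior and an additive channel. It states the following. Assume (A2) with $\Sigma=I$. Let the errors have law $F*N_\Delta$, where $\Delta>0$ and $F$ has a finite moment of some order above 2. If $k/p\to\alpha$, then
$$\frac{I(\theta;\mathcal D_k)}p\to\min_{0<v\le1/\lambda}\Big\{\frac{\lambda v-1-\log(\lambda v)}2+\alpha\big[h(F*N_{\Delta+v})-h(F*N_\Delta)\big]\Big\}.\tag{9}$$

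Under (A1), formula (9) extends to $\Delta=0$. Indeed, adding $N_\Delta$ noise to the responses cannot increase the information. It cannot decrease their entropy either, so it lowers the information by at most $k\Lambda(\Delta)$. The right side of (9) changes by at most $\alpha\Lambda(\Delta)$, and $\Lambda(\Delta)\to0$.

The constraint $v\le1/\lambda$ is inactive, because the expression in braces increases beyond $1/\lambda$. Hence
$$\frac{H_k(\lambda)}p-\frac12\log\frac{2\pi e}p\ \to\ \frac12+\mathcal H(\lambda,\alpha).\tag{10}$$

**Proposition 1.** *Assume (A1), (A2) and $k/p\to\alpha>1$. Let $(\lambda,\alpha)$ be regular, with $\lambda>0$ and $w=w(\lambda,\alpha)$. Then $M_k(\lambda)\to w$. Moreover, there are $\lambda_p\to\lambda$ such that, under the prior with parameter $\lambda_p$:*

*(i) $E\|u\|^2\to w$ and $E\|\Gamma\|_F^2\to0$;*

*(ii) $\|u\|^2\to w$ in probability;*

*(iii) for a new covariate $X$, the law $\mu$ of $u^\top X$ given $(\mathcal D_k,X)$ satisfies $E\,d_K(\mu,N_w)\to0$, and $E\,d_{TV}(\mu*N_s,N_{w+s})\to0$ for every $s>0$.*

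**Proof.** (i) After recentring, raising $\lambda$ to $\lambda+t$ is the same as observing $\sqrt{tp}\,\theta$ in standard normal noise. The derivative formulas for the Gaussian channel [10, 14] therefore read
$$H_k'(\lambda)=-\tfrac p2M_k(\lambda),\qquad M_k'(\lambda)=-p\,E\|\Gamma\|_F^2 .\tag{11}$$
So $H_k$ is convex in $\lambda$. By (10) and (V3), $M_k(\lambda_p)\to w$ whenever $\lambda_p\to\lambda$. Since $M_k(\lambda)\le1/\lambda$, the second formula provides $\lambda_p\in[\lambda,\lambda+p^{-1/2}]$ at which $E\|\Gamma\|_F^2\le1/(\lambda\sqrt p)$. We use this prior from now on.

(ii) We have
$$H_k-H_{k+1}=h(Z_{k+1}\mid\mathcal D_k,X_{k+1})-h(F).$$
By exchangeability, this is nonincreasing in $k$. It is therefore at least the average of the next $\lceil\eta p\rceil$ increments, for any $\eta>0$. By (11), formula (10) also holds along $\lambda_p$. Letting $p\to\infty$ and then $\eta\to0$, (V3) gives
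$$\liminf\,(H_k-H_{k+1})\ge\Lambda(w).\tag{12}$$

Next, $\|u\|^2=\|\theta\|^2-\|\bar\theta\|^2-2u^\top\bar\theta$. Here $E\big|\|\theta\|^2-1/\lambda_p\big|\to0$, and
$$E|u^\top\bar\theta|\le E\big[\|\Gamma\|_F^{1/2}\|\bar\theta\|\big]\to0 .$$
Thus $V=(1/\lambda_p-\|\bar\theta\|^2)_+$ is a bounded function of $\mathcal D_k$ with $E\big|\|u\|^2-V\big|\to0$. Take a subsequence along which $V$ converges in law to some $V_\infty$. Then $EV_\infty=w$.

Since $E\sum_j|u_j|^3\le8\sum_jE|\theta_j|^3\to0$, (8) shows that $(V,u^\top X)$ converges in law to $(V_\infty,\sqrt{V_\infty}\,\xi)$, with $\xi$ an independent standard normal. The second moment of $u^\top X$ converges to $w=EV_\infty$, so its square is uniformly integrable.

Fix $s>0$. Let $Y=\epsilon+u^\top X+\sqrt s\,\xi'$, with new independent $\epsilon\sim F$ and $\xi'\sim N_1$. Let $g_v$ be the density of $F*N_{v+s}$. The function $\log g_v(z)$ is jointly continuous, and it is $O(1+z^2)$ uniformly for bounded $v$. Adding noise and dropping conditioning both increase entropy. Hence
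$$H_k-H_{k+1}+h(F)\le h(Y\mid\mathcal D_k)\le E[-\log g_V(Y)]\to h(F)+E\Lambda(V_\infty+s).$$
Combining this with (12) and letting $s\to0$ gives $E\Lambda(V_\infty)\ge\Lambda(w)=\Lambda(EV_\infty)$. Strict concavity forces $V_\infty=w$ almost surely, which proves (ii).

(iii) Let $u'$ be an independent copy of $u$ given $\mathcal D_k$. Then $E(u^\top u')^2=E\|\Gamma\|_F^2\to0$, so $\|u-u'\|^2\to2w$ in probability. Let $\psi$ be the characteristic function of $\mu$. By (8),
$$E\psi(t)\to e^{-wt^2/2},\qquad E|\psi(t)|^2=Ee^{it(u-u')^\top X}\to e^{-wt^2}.$$
So $E|\psi(t)-e^{-wt^2/2}|\to0$ for every $t$. By Fourier inversion and dominated convergence, the density of $\mu*N_s$ converges uniformly, in probability, to that of $N_{w+s}$. Scheffé's lemma gives the total variation statement. It follows that $\mu$ converges weakly to $N_w$ in probability, and Pólya's theorem gives the Kolmogorov statement. ∎

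**Theorem 1.** *Assume (A1) and (A2), and let $v_-$ be the smallest solution of (4). For either distance and every sequence of procedures, which may depend on $F$ and on the law of $X$,*
$$\liminf_n\ \sup_\theta\ \mathcal N_n(\theta)\ge D(v_-).$$
*Moreover, for each $R>0$ there is $w>0$ such that the supremum over $\theta^\top\Sigma\theta\le R^2$ alone has lower limit at least $D(w)$.*

**Proof.** Take $k=n$, a regular pair $(\lambda,1/\kappa)$ with $\lambda>0$, and the prior of Proposition 1. Write
$$\widetilde Z-\theta^\top X=W-u^\top X,\qquad W=\widetilde Z-\bar\theta^{\,\top}X .$$
Given $(\mathcal D_n,X)$, the variables $W$ and $u$ are independent. Let $Q_n$ and $G_n$ be the unconditional laws of $\widetilde Z-\theta^\top X$ and of $W$. Proposition 1(iii) and convexity give the convolution property
$$d_{TV}(Q_n*N_s,\ G_n*N_{w+s})\to0\qquad\text{for every }s>0.\tag{13}$$
By convexity and translation invariance, the prior mean of $\mathcal N_n(\theta)$ is at least $d(Q_n,F)$. By (13),
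$$d(Q_n,F)\ge d(Q_n*N_s,F*N_s)\ge D(w)-d_{TV}(F,F*N_s)-o(1).$$
Since $F$ has a density, $d_{TV}(F,F*N_s)\to0$ as $s\to0$. So the prior mean of the noise has lower limit at least $D(w)$.

For the first claim, let $\lambda\to0$ through regular values and use (V1). For the second, take $1/\lambda<R^2$, so that the prior mass outside the ball tends to zero. ∎

### 3.3 The procedure of Sections 2.2 and 2.3

Assume now (A1)–(A3). We first bound the error $\delta$ of least squares based on $k\ge\alpha'p$ records, where $\alpha'>1$.

Its $j$th coordinate is $a_j^\top(\epsilon_1,\dots,\epsilon_k)/\ell_j$. Here $a_j$ is a unit vector depending only on the design, and $\ell_j$ is the distance from the $j$th design column to the span of the others. By Theorem 1.1 of [16], the projection of a vector with independent coordinates of bounded density onto a $q$-dimensional subspace has density at most $K^q$, where $K$ depends only on the density bound. With $q=k-p+1$, this gives $P(\ell_j\le t\sqrt q)\le(K't)^q$, and hence $E\ell_j^{-4}=O(p^{-2})$. Therefore $E\delta_j^4=O(p^{-2})$, and
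$$E\|\delta\|^4=O(1),\qquad E\sum_j|\delta_j|^3=O(p^{-1/2}).\tag{14}$$

The next result passes from a normal prior to a fixed, arbitrary $\theta$.

**Proposition 2.** *Let $k/p\to\alpha>1$, with $(0,\alpha)$ regular and $v=w(0,\alpha)$. Let $\check\theta$ be the average of $m\to\infty$ independent draws from $\Pi_k^f$. Then $\|\check\theta-\theta\|^2\to v$ in probability.*

**Proof.** The posterior (7), recentred at $\theta$, is a function of the pairs $(X_i,\epsilon_i)$ alone. We may therefore let $\theta$ depend on those pairs. Choose it so that $Z_1=\dots=Z_p=0$.

Given $X_1,\dots,X_p$, this $\theta$ has density proportional to $\prod_{i\le p}f(-\vartheta^\top X_i)$. So for every $j\ge p$, its conditional law given $\mathcal D_j$ is exactly $\Pi_j^f$. We call this the *pinned model*.

Fix $\alpha'\in(1,\alpha)$ and $l=\lceil\alpha'p\rceil$. For $j\ge l$, let $\theta_j^*$ be the mean of $\Pi_j^f$, and put $r_j=E\|\theta_j^*-\theta\|^2$. Comparison with least squares and (14) show that these are well defined and that $r_j$ is bounded. It is nonincreasing in $j$.

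Add the side information $S=\theta+\zeta/\sqrt{\lambda p}$, with $\zeta\sim N(0,I)$ independent. Given $(\mathcal D_j,S)$, the law of $\theta$ is proportional to $e^{-\lambda p\|\vartheta-S\|^2/2}\,\Pi_j^f(d\vartheta)$. Also, $\theta-S$ is $N(0,I/(\lambda p))$ and independent of the pairs $(X_i,\epsilon_i)$. So $\theta-E[\theta\mid\mathcal D_j,S]$ has the law of $u$ in Section 3.2, and
$$r_j-M_j(\lambda)=E\big\|E[\theta\mid\mathcal D_j,S]-\theta_j^*\big\|^2.\tag{15}$$

Put $\iota_j=I(Z_{j+1};S\mid\mathcal D_j,X_{j+1})$. The chain rule and data processing give
$$\sum_{j=l}^{k-1}\iota_j\le I(\theta;S\mid\mathcal D_l)\le\tfrac12\lambda p\,r_l .\tag{16}$$

Let $Y$ be the error in predicting $Z_{j+1}$ by least squares from $\mathcal D_j$. By (14), $EY^4\le K$. Since $X_{j+1}$ is isotropic and independent of $(\mathcal D_j,S)$, the right side of (15) equals
$$E\big(E[Y\mid\mathcal D_j,X_{j+1},S]-E[Y\mid\mathcal D_j,X_{j+1}]\big)^2 .$$
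Split $Y$ according to whether $|Y|\le t$. The bounded part contributes a mean square of at most $2t^2\iota_j$, by Pinsker's inequality. The other part contributes at most $K/t^2$. Hence
$$r_j-M_j(\lambda)\le4t^2\iota_j+2K/t^2.$$
Averaging over $l\le j<k$, and using (16) and monotonicity in $j$,
$$r_k\le M_l(\lambda)+\frac{2t^2\lambda p\,r_l}{k-l}+\frac{2K}{t^2}.$$
Take limits in this order: $p\to\infty$; $\lambda\to0$ with $(\lambda,\alpha')$ regular; $t\to\infty$; $\alpha'\to\alpha$. Proposition 1 and (V1) give $\limsup r_k\le v$.

Now apply (15) with $j=k$ and the sequence $\lambda_p$ of Proposition 1. It shows that $\theta-\theta_k^*$ differs from $u$ by a vector of mean square at most $v-w(\lambda,\alpha)+o(1)$. We know that $\|u\|^2\to w(\lambda,\alpha)$ in probability, and $w(\lambda,\alpha)\to v$ as $\lambda\to0$. Therefore $\|\theta_k^*-\theta\|^2\to v$ in probability. Finally, $E\|\check\theta-\theta_k^*\|^2=r_k/m\to0$. ∎

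**Proposition 3.** *Let $\kappa$ be regular. The estimator of Section 2.2 satisfies*
$$(\widehat\theta-\theta)^\top\Sigma\,(\widehat\theta-\theta)\to v_*\quad\text{in probability.}$$
*For any estimator and any $\eta>0$, the supremum over $\theta$ of the probability that this loss exceeds $v_*-\eta$ tends to one.*

**Proof.** Fix $\Delta=1/j$, $j$ a positive integer. Fix $\alpha\in(1,1/\kappa)$ such that $(0,\alpha)$ is regular for the error law $F*N_\Delta$, and call its maximizer $v'$. By (V1) and (V2), $v'$ can be made arbitrarily close to $v_*$. Let $k=\lceil\alpha p\rceil$, which is at most $|B_1|$ for large $n$.

*A good candidate exists.* Round $\epsilon$ to the grid $n^{-0.55}\mathbb Z$. After convolution with $N_\Delta$, this costs at most $n^{-1.1}/\Delta$ in Kullback–Leibler divergence. Then move to 0 the mass outside $[-n^{0.3},n^{0.3}]$ and the remainders of all masses modulo $n^{-3}$. This costs $O(n^{-1.2})$ in total variation. We obtain $G\in\mathcal G_n$ with
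$$d_{TV}\big((F*N_\Delta)^{\otimes k},(G*N_\Delta)^{\otimes k}\big)=O(n^{-0.05}).$$

The pinned models for these two error laws are then equally close. So the expected total variation distance between their posteriors is at most twice this bound. Hence the $m=\lceil\log n\rceil$ draws from the two posteriors can be coupled to agree with probability tending to one. By Proposition 2, applied to $F*N_\Delta$, the candidate indexed by $(G,\Delta,k)$ has squared error tending to $v'$. Thus the best candidate has squared error at most $v_*+o_P(1)$.

*Validation finds one.* A candidate with error $\delta$ has validation score
$$\frac1{n_2}\sum_{B_2}\epsilon_i^2-\frac2{n_2}\sum_{B_2}\epsilon_i\,\delta^\top X_i+\frac1{n_2}\sum_{B_2}(\delta^\top X_i)^2 .$$
Condition on the candidates and on the errors in $B_2$. Apply the sub-Gaussian tail bound to the second sum and Bernstein's inequality to the third. There are $e^{o(n_2)}$ candidates, so these two terms equal $\|\delta\|\,o_P(1)+\|\delta\|^2(1+o_P(1))$ simultaneously for all of them. The first term is common to all. Therefore $\|\widehat\theta-\theta\|^2\le v_*+o_P(1)$.

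*No estimator does better.* Use the prior of Proposition 1, with $k=n$. For any estimator $\widehat\theta$, put $b=\widehat\theta-\bar\theta$. Given the data and $b$, the variable $b^\top u$ has mean square at most $\|b\|^2\|\Gamma\|_F$. Hence
$$\|\widehat\theta-\theta\|^2=\|b-u\|^2=\|b\|^2+\|b\|\,o_P(1)+w+o_P(1).\tag{17}$$
This is at least $w-o_P(1)$, and $w\to v_*$ as $\lambda\to0$. This proves the last claim. The loss of our estimator has the same law for every $\theta$, so the first claim follows too. ∎

**Proposition 4.** *Let $\kappa$ be regular. In probability, $\widehat v\to v_*$, $d_{TV}(\widehat F,F)\to0$ and $d(\widehat G*N_{\widehat v},F)\to D(v_*)$.*

**Proof.** Finite fourth moments give $\widehat\sigma^2=\sigma^2+O_P(n^{-1/2})$. They also give
$$\widehat v(\vartheta)=\|\vartheta-\theta\|^2+O_P(n_2^{-1/2})$$
whenever $\vartheta$ is independent of $B_3$ and $\|\vartheta-\theta\|=O_P(1)$. Proposition 3 then yields $\widehat v\to v_*$.

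Let $\phi$ be the characteristic function of $F$, and let $\delta=\theta^{LS}-\theta$. By (8) and (14), the conditional mean of $\widehat\phi(t)$ given $B_1$ is
$$\phi(t)e^{-\|\delta\|^2t^2/2}+|t|^3O_P(p^{-1/2}).$$
Its conditional variance is at most $1/n_2$. With probability tending to one, $e^{\widehat v(\theta^{LS})T^2/2}\le n^{0.01}$. Therefore
$$\int_{-T}^T\big|e^{\widehat v(\theta^{LS})t^2/2}\,\widehat\phi(t)-\phi(t)\big|\,dt=O_P(n^{-0.4}).$$
So $\tilde f$ is uniformly within $O_P(n^{-0.4})$ of the Fejér mean of $f$, which converges to $f$ in $L^1$. Hence $\int_{-T}^T|\tilde f_+-f|\to0$, and $d_{TV}(\widehat F,F)\to0$.

For $v>0$, the map $G\mapsto G*N_v$ is continuous from the weak topology to total variation. So restricting to the enumerated $G$ does not change the infimum. When $\widehat v>0$ we thus have
$$D(\widehat v)\le d(\widehat G*N_{\widehat v},F)\le D(\widehat v)+2d_{TV}(\widehat F,F)+1/n .$$
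Continuity of $D$ completes the proof. ∎

**Theorem 2.** *Assume (A1)–(A3), and let $\kappa$ be regular. For $d=d_K$, the matching noise of the procedure of Sections 2.2 and 2.3 converges to $D(v_*)$, uniformly in $\theta$ and $\Sigma$. If $X$ is normal, the same holds for $d=d_{TV}$. Consequently (5) holds in these cases.*

**Proof.** In view of Theorem 1, only the upper bound is needed.

*Kolmogorov distance.* The law of $\widetilde Z-\theta^\top X$ given $X$ is the same for all $\theta$. We may therefore compute it under the prior of Proposition 1. Put $b=\widehat\theta-\bar\theta$. By (17) and Proposition 3, $\|b\|^2\le v_*-w+o_P(1)$.

Condition on the donors, on $X$, and on the randomization used for $\widehat\theta$. Then
$$\widetilde Z-\theta^\top X=\tilde\epsilon+b^\top X-u^\top X,$$
where $\tilde\epsilon\sim\widehat G$ and $u^\top X\sim\mu$ are independent. The Kolmogorov distance from this conditional law to $F$ is at most
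$$d_K(\mu,N_w)+\min\{1,|b^\top X|/\sqrt w\}+d_{TV}(N_w,N_{\widehat v})+d_K(\widehat G*N_{\widehat v},F).$$
By convexity, $\mathcal N_n$ is at most the expectation of this sum. Propositions 1 and 4 give
$$\limsup\mathcal N_n\le\sqrt{(v_*-w)/w}+d_{TV}(N_w,N_{v_*})+D(v_*).$$
Let $\lambda\to0$, so that $w\to v_*$.

*Total variation.* Let $X$ be normal and put $\delta=\widehat\theta-\theta$. Equivariance and rotation invariance give $\delta=\|\delta\|\omega$, where $\omega$ is uniform on the sphere and independent of $(\|\delta\|,\widehat v,\widehat G)$. Given these and $X$, the variable $\delta^\top X$ has the law of $\|\delta\|\,\|X\|\,\omega_1$.

By Scheffé's lemma, the law of $\sqrt p\,\omega_1$ tends to $N_1$ in total variation. Both $\|\delta\|^2\|X\|^2/p$ and $\widehat v$ tend to $v_*>0$. So the conditional law of $\widetilde Z-\theta^\top X$ is within $o_P(1)$ of $\widehat G*N_{\widehat v}$ in total variation. Proposition 4 and convexity finish the proof. ∎

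## 4 A comparison of procedures and error distributions

We first determine when the limit in (5) vanishes. If $D(v)=0$, a minimizing sequence of distributions $G$ is tight, so $F=G*N_v$ for some $G$. Let $v_0\in[0,\sigma^2]$ be the largest variance of a normal convolution factor of $F$. Then, for $v>0$, we have $D(v)=0$ exactly when $v\le v_0$.

**Corollary 1.** *Assume (A1)–(A3) and $d=d_K$, or (A1), normal covariates and $d=d_{TV}$. There is a number $\kappa_c(F)$ such that noise-free imputation is possible for $\kappa<\kappa_c$ and impossible for $\kappa>\kappa_c$. It satisfies*
$$\frac{v_0}{v_0+\sigma^2}\le\kappa_c\le\frac12 .$$
*Moreover, $\kappa_c>0$ if and only if $F$ has a nondegenerate normal factor, and $\kappa_c=1/2$ if and only if $F$ is normal.*

**Proof.** Let $\kappa_c$ be the supremum of those $\kappa$ for which every solution of (4) is at most $v_0$, or 0 if there are none. The threshold property follows from (V2) and Theorems 1 and 2. At a nonregular $\kappa<\kappa_c$, one first discards a small fraction of the donors. Solutions of (4) are positive, so $v_0=0$ gives $\kappa_c=0$.

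Every solution satisfies $vJ(v)=\kappa$. The Cramér–Rao inequality and convexity of Fisher information give
$$\frac1{\sigma^2+v}\le J(v)\le\frac1{v_0+v}.$$
The second inequality is strict unless $F$ is normal. Therefore
$$v_0\,\frac\kappa{1-\kappa}\le v\le\sigma^2\frac\kappa{1-\kappa},$$
which gives the two bounds on $\kappa_c$. If $\kappa_c=1/2$, then by (V1) some solution at $\kappa=1/2$ is at most $v_0$. This forces equality on the left, so $F$ is normal. Conversely, a normal $F$ has $v_0=\sigma^2$. ∎

A normal factor of variance $v_0>0$ implies full support and $|\phi(t)|\le e^{-v_0t^2/2}$. So $\kappa_c=0$ for uniform, centred gamma, Laplace and logistic errors. It is also zero for Student errors with more than four degrees of freedom. By the second part of Theorem 1, the noise for these laws cannot vanish even if $\theta$ is known to lie in a small ball. In contrast, every centred finite mixture of nondegenerate normal laws has $\kappa_c>0$.

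We next evaluate the least squares methods.

**Proposition 5.** *Assume (A1) and normal covariates, and put $v_{LS}=\sigma^2\kappa/(1-\kappa)$. The Kolmogorov matching noise of least squares imputation converges to:*

*(a) $d_K(F,N_{v_{LS}})$, with no residual;*

*(b) $D(v_{LS})$, with the residual of Section 2.3 and $\widehat\theta=\theta^{LS}$;*

*(c) the distance from $F$ to the law of $(1-\kappa)\epsilon+\tau\xi$, with a random residual from $B$. Here $\xi$ is an independent standard normal and $\tau^2=\{1+(1-\kappa)^2\}v_{LS}$.*

*The limit in (c) is positive for every $F$ and every $\kappa$.*

**Proof.** The squared least squares error is a quadratic form in the errors. Its matrix has trace tending to $\kappa/(1-\kappa)$ and Frobenius norm tending to 0, so the squared error tends to $v_{LS}$. By rotation invariance, its direction is uniform and independent of its length and of $\tilde\epsilon$. As in the second half of the proof of Theorem 2, the imputation error given $X$ is asymptotically $\tilde\epsilon$ plus an independent $N_{v_{LS}}$ variable. This gives (a), and the proof of Proposition 4 then gives (b).

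An in-sample residual equals the leave-one-out prediction error times one minus the leverage. The former converges in law to $F*N_{v_{LS}}$, and the leverage tends to $\kappa$. This gives (c). The limit law has variance $\sigma^2\{1+\kappa^2/(1-\kappa)\}>\sigma^2$, so it differs from $F$. ∎

For normal errors every $\kappa$ is regular, $v_*=v_{LS}$ and $v_0=\sigma^2$. Noise-free imputation is therefore possible exactly when $\kappa\le1/2$. For $\kappa>1/2$, no $G*N_{v_*}$ gives a centred interval more mass than $N_{v_*}$ does. Hence $D(v_*)=d(N_{\sigma^2},N_{v_*})$, and deterministic imputation is optimal. This reverses the ordering found in the one-dimensional simulations of [5]. Table 1 gives the limits.

**Table 1.** Limiting Kolmogorov matching noise for normal covariates and errors, computed from Proposition 5 and (5).

| $\kappa$ | least squares, no residual | least squares + random residual | minimax |
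|---|---|---|---|
| 0.25 | 0.130 | 0.010 | 0 |
| 0.50 | 0 | 0.049 | 0 |
| 0.75 | 0.130 | 0.139 | 0.130 |

For other errors, the choice of estimator can matter greatly. Let $F$ be the equal mixture of $N(-a,1)$ and $N(a,1)$, so that $v_0=1$ and $\sigma^2=1+a^2$. With normal covariates, least squares with a deconvolved residual is noise-free only for $\kappa\le1/(2+a^2)$. On the other hand,
$$h(F*N_v)-\tfrac12\log\{2\pi e(1+v)\}$$
lies in $[0,\log2]$ and tends to $\log2$ as $a\to\infty$, locally uniformly in $v$. So the solutions of (4) tend to $\kappa/(1-\kappa)$, and $\kappa_c\to1/2$.

In conclusion, in model (1) with many matching variables, some rule of the form "regression plus random residual" is optimal among all imputation procedures. Both the regression estimator and the residual law must be chosen for the purpose. Whether its noise vanishes depends on the normal factor of the error distribution.

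The results have limitations. They concern one imputed record at a time, and the convergence is pointwise in $F$, with no rate. The estimator of Section 2.2 is not computationally efficient. We have not determined the limit at nonregular $\kappa$, nor proved the total variation upper bound for nonnormal covariates.
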